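\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hC}{\widehat{C}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\resultbox}[1]{\par\medskip\noindent
  \fbox{\begin{minipage}{0.96\linewidth}#1\end{minipage}}\par\medskip}

\begin{document}
\title{Pairing Opposite Labels: a Short Proof of the ABACOC Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BASE algorithm of De Rosa, Orabona and Cesa-Bianchi classifies a data stream by taking randomized majority votes inside shrinking balls. On every stream of length $T$ and metric dimension $d$, its regret against Lipschitz classifiers is $O(T^{(1+d)/(2+d)})$. We give a short proof of this guarantee that uses no outside result. Inside each ball, opposite labels are paired like parentheses. On a pair, the algorithm makes little more than one expected mistake and a Lipschitz classifier makes little less than one, while few unpaired examples cost the algorithm anything. A single count of the balls then gives the bound, with the factor $2^d$ improved to $2^{(d+1)/2}$. We also show that two conventions implicit in the original proof, concerning the covering constant and the integrality of $d$, cannot be dropped.
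\end{abstract}

\section{Introduction}
A natural way to classify a stream of points in a metric space is to cover the points seen so far with balls and to let each ball vote. The ABACOC algorithms of De Rosa, Orabona and Cesa-Bianchi~\cite{abacoc} are built on this idea. Their main theorem says that the basic version, called BASE, asymptotically predicts as well as any Lipschitz classifier. The stream is arbitrary, and the algorithm is told neither its length, nor its dimension, nor the Lipschitz constant.

The proof in~\cite{abacoc} has several layers. It introduces the best constant prediction in each ball and splits the regret into an estimation term and an approximation term. The first is controlled by a theorem of Feder, Merhav and Gutman~\cite{fmg}. A lemma of Kpotufe and Orabona~\cite{ko} then gives a regret bound for each phase of the algorithm, and the phases are combined by Jensen's inequality.

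In this paper we compare the algorithm with the Lipschitz classifier directly, two examples at a time. Whenever a label reduces the lead of the majority in a ball, we pair it with the earlier label whose contribution it cancels. What the algorithm gained over a fair coin on the first example is nearly what it loses on the second, so the pair costs it about one mistake. A Lipschitz classifier cannot do much better, because the two points are close and their labels differ. The unpaired examples arrive at distinct values of the lead, and they are free once the lead is large.

This one observation replaces the best constant prediction, the decomposition around it, and the theorem of~\cite{fmg}. It needs no potential function or auxiliary forecaster. We also have no need of regret bounds for individual phases: counting all the balls together is shorter and gives a better constant.

After reviewing earlier work in Section~\ref{sc:related}, we fix notation in Section~\ref{sc:setting} and state the algorithm and the theorem in Section~\ref{sc:abc}. The whole proof is in Section~\ref{sc:proofs}. Section~\ref{sc:hyp}, on which the proof does not depend, examines the hypotheses, and Section~\ref{sc:concl} mentions an open direction.

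\section{Related Work}
\label{sc:related}
Three lines of work bear on our argument.

\noindent
\textbf{Online ball covers} with a local learner in each ball were analyzed on arbitrary sequences by Hazan and Megiddo~\cite{hm}. Kpotufe and Orabona~\cite{ko} added the phases that estimate the dimension, and Kuzborskij and Cesa-Bianchi~\cite{kc} developed hierarchical covers. The packing argument in our Lemma~\ref{lem:cover} is that of~\cite{ko}, and we give it in full. Summing square roots over the balls, and the estimate $d^{1/(2+d)}\le 1.26$, are as in~\cite{abacoc}.

\noindent
\textbf{Randomized majority voting}, in the form used by BASE, is due to Feder, Merhav and Gutman~\cite{fmg}. They follow the difference between the two label counts, rearrange the sequence into a worst-case one, and compute the loss on that sequence. We take from them the idea of following the up and down steps of this difference. The rule can also be viewed as following a perturbed leader~\cite{lf} or a regularized leader, so the general analyses of those methods~\cite{kv,orabona} apply to it. Each of these routes bounds the regret against a constant prediction, and thus supplies one term of the decomposition in~\cite{abacoc}.

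\noindent
\textbf{Matchings of opposite labels} are familiar in other settings. Cancelling unequal votes is the idea behind the majority algorithm of Boyer and Moore~\cite{bm}. Gottlieb, Kontorovich and Krauthgamer~\cite{gkk} match nearby points with opposite labels to compute the least training error of a Lipschitz classifier.

What we add is that a single matching, read off from the order of the stream, bounds both the loss of the online algorithm from above and the loss of every Lipschitz classifier from below.

\section{Problem Setting}
\label{sc:setting}
Let $(\bx_1,y_1),\dots,(\bx_T,y_T)$ be any sequence of points in a metric space $(\X,\rho)$ of diameter $1$, with labels $y_t\in\{0,1\}$. We say that $S=\{\bx_1,\dots,\bx_T\}$ has \emph{metric dimension} $d$, with \emph{covering constant} $C_S$, if for every $0<\ve\le 1$ it can be covered by at most $C_S\ve^{-d}$ balls of radius $\ve$. Taking $\ve=1$ shows that $C_S\ge 1$. Outside Section~\ref{sc:hyp}, $d$ is a positive integer; a real exponent can always be rounded up.

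In round $t$ the learner sees $\bx_t$, predicts $1$ with some probability $p_t$, and then sees $y_t$. Its \emph{cost} is the probability of a mistake, $|p_t-y_t|$. Let $\F_L$ be the set of functions $f:\X\to[0,1]$ with $|f(\bx)-f(\bx')|\le L\rho(\bx,\bx')$ for all $\bx,\bx'$. Such a function acts as a randomized classifier with cost $|f(\bx_t)-y_t|$, and the \emph{regret} is
\[
R_L(T)=\sup_{f\in\F_L}\sum_{t=1}^T\Bigl(|p_t-y_t|-|f(\bx_t)-y_t|\Bigr).
\]

\section{Adaptive Ball Covering}
\label{sc:abc}
\subsection{The BASE Algorithm}
BASE (Algorithm~\ref{alg:base}) keeps a guess $k$ of the dimension and a set of active balls with a common radius $\ve$. If the ball nearest to $\bx_t$ holds $n$ labels, of which $m$ are ones, then
\begin{equation}
\label{eq:vote}
p_t=\frac12+\frac{2m-n}{2\sqrt{n+2}}\quad\text{clipped to }[0,1].
\end{equation}
This is the rule of~\cite{abacoc} with the Laplace estimate $(m+1)/(n+2)$ substituted in. When there are too many balls for the current guess, the algorithm restarts with a larger one. A \emph{phase} begins in round $1$ and in every round with a restart.\footnote{We read the listing in~\cite{abacoc} as its analysis requires: the clock advances in every round, and the new guess is computed from the number of balls before they are discarded. The listing updates the radius at the end of a round, as we do, whereas the analysis there updates it at the start. Our proof applies to both timings.}

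\begin{algorithm}[t]
\caption{BASE~\cite{abacoc}}
\label{alg:base}
\begin{algorithmic}[1]
\Require metric $\rho$, parameter $\hC$
\State Start with no balls, $k=1$, $j=0$, $\ve=1$
\For{$t=1,2,\dots$}
  \State Find the active ball $B$ with center nearest to $\bx_t$
  \State Predict by~\eqref{eq:vote} using $B$ (arbitrarily if $t=1$)
  \If{$B$ exists and its center is within $\ve$ of $\bx_t$}
    \State Assign $(\bx_t,y_t)$ to $B$
  \Else
    \State $M=1+{}$number of active balls
    \If{$M>\hC(2/\ve)^k$} \label{line:test} \Comment{restart}
      \State $k=$ least integer with $M\le\hC(2/\ve)^k$
      \State Discard all active balls and set $j=0$
    \EndIf
    \State Open a ball at $\bx_t$ and assign $(\bx_t,y_t)$ to it
  \EndIf
  \State $j=j+1$ and then $\ve=j^{-1/(2+k)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Regret Bound}
\resultbox{
\begin{theorem}
\label{th:main}
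Consider any stream of $T$ binary labeled points with metric dimension $d$ and covering constant $C_S$. If BASE is run with $\hC\ge C_S$, then for all $L>0$,
\[
R_L(T)\le\Bigl(2.5\sqrt{2^{d+1}\hC}+1.89\,L\Bigr)T^{\frac{1+d}{2+d}}.
\]
\end{theorem}
}
Since $2^{(d+1)/2}\le 2^d$ and $1.89=1.26\cdot1.5$, the theorem implies
\begin{equation}
\label{eq:original}
R_L(T)\le1.26\Bigl(2.5\sqrt{C}\,2^d+1.5L\Bigr)T^{\frac{1+d}{2+d}}
\end{equation}
with $C=\hC$. This is the inequality established by the proof of Theorem~1 in~\cite{abacoc}. The statement there prints $C=C_S$. The two agree when $C_S$ is taken to be $\hC$, which is itself a valid covering constant, and our theorem gives the printed form throughout the range $C_S\le\hC\le2^{d-1}C_S$. Section~\ref{sc:hyp} shows that the printed form holds for every $\hC\ge C_S$ once $T$ is large, and that it is false with no restriction at all.

\section{Proofs}
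\label{sc:proofs}
Every example is assigned to exactly one ball. Let $r_t$ be the distance from $\bx_t$ to the center of that ball, and let $N$ be the number of balls opened in the whole run, including those later discarded. The first lemma does not involve the labels.

\begin{lemma}
\label{lem:cover}
If $\hC\ge C_S$, then
\[
N\le2^{d+1}\hC\,T^{\frac{d}{2+d}}
\quad\text{and}\quad
\sum_{t=1}^Tr_t\le1.89\,T^{\frac{1+d}{2+d}}.
\]
\end{lemma}
\begin{IEEEproof}
The radius never grows within a phase. So, whenever line~\ref{line:test} is reached, $\bx_t$ and the active centers are $M$ points at pairwise distances greater than $\ve$. No ball of radius $\ve/2$ contains two of them, whence
\begin{equation}
\label{eq:pack}
M\le C_S(2/\ve)^d\le\hC(2/\ve)^d.
\end{equation}
A restart therefore raises $k$, but never above $d$. Thus the phases have distinct guesses in $\{1,\dots,d\}$.

By the test in line~\ref{line:test} and $\ve\ge T^{-1/(2+k)}$, the phase with guess $k$ opens at most $2^k\hC\,T^{k/(2+k)}$ balls (this quantity is at least $1$, so it allows for the first ball). Summing over $k\le d$ gives the bound on $N$.

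In the first round of a phase $r_t=0$, and in its round $j+1$ we have $r_t\le j^{-1/(2+d)}$. Each value of $j$ occurs at most $d$ times in the run, so the $i$-th smallest of these values is at least $i/d$. Hence
\[
\sum_{t=1}^Tr_t\le\sum_{i=1}^T\Bigl(\frac di\Bigr)^{\frac1{2+d}}
\le d^{\frac1{2+d}}\,\frac{2+d}{1+d}\,T^{\frac{1+d}{2+d}}.
\]
Finally, $\frac{2+d}{1+d}\le1.5$, and $d^{1/(2+d)}\le2^{1/3}<1.26$ because $d^3\le2^{d+2}$ for every positive integer $d$.
\end{IEEEproof}

The second lemma is the pairing argument.

\begin{lemma}
\label{lem:pair}
Number the examples assigned to one ball $1,\dots,n$ in order of arrival. For every $f\in\F_L$,
\[
\sum_{i=1}^n\Bigl(|p_i-y_i|-|f(\bx_i)-y_i|\Bigr)\le2.5\sqrt n+L\sum_{i=1}^nr_i.
\]
\end{lemma}
\begin{IEEEproof}
Let the \emph{lead} $h_i$ be the absolute difference between the numbers of ones and zeros among $y_1,\dots,y_{i-1}$. Call example $i$ a \emph{rise} if it increases the lead and a \emph{fall} if it decreases it. By~\eqref{eq:vote}, BASE pays $\frac12-g_i$ on a rise and $\frac12+g_i$ on a fall, where
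\[
g_i=\frac12\min\Bigl\{1,\frac{h_i}{\sqrt{i+1}}\Bigr\}.
\]
The one exception is $i=1$, which is predicted before the ball exists. There the formula gives $\frac12$, so we use it anyway and add $\frac12$ at the end.

For each $h\ge0$, the steps of the lead between $h$ and $h+1$ alternate in direction, starting with a rise. Pair each fall from $h+1$ to $h$ with the latest earlier rise from $h$ to $h+1$. The pairs are disjoint, and they leave out at most one rise for each $h$.

\emph{Paired examples.} Let the rise $a$ be paired with the fall $b>a$. Since $h_b=h_a+1$ and $\sqrt{b+1}>\sqrt{a+1}$, the cost of the pair to BASE is
\[
1+g_b-g_a\le1+\frac1{2\sqrt b}.
\]
Between the two examples the lead stays positive, so the majority label remains $y_a$, and therefore $y_b\ne y_a$. By the triangle inequality, the cost of the pair to $f$ is at least
\[
|y_a-y_b|-|f(\bx_a)-f(\bx_b)|\ge1-L(r_a+r_b).
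\]

\emph{Unpaired examples.} These are rises with distinct leads. Each costs BASE at most $\frac12$, and costs it nothing if $h_i^2\ge n+1$. So at most $\sqrt n+1$ of them cost it anything. Their cost to $f$ is nonnegative.

Adding up, the left-hand side of the lemma exceeds $L\sum_ir_i$ by at most
\[
\sum_{b=1}^n\frac1{2\sqrt b}+\frac{\sqrt n+1}2+\frac12\le1.5\sqrt n+1\le2.5\sqrt n,
\]
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let the balls receive $n_1,\dots,n_N$ examples, so that $\sum_sn_s=T$. By Lemma~\ref{lem:pair} and the Cauchy--Schwarz inequality,
\begin{align*}
R_L(T)&\le2.5\sum_{s=1}^N\sqrt{n_s}+L\sum_{t=1}^Tr_t\\
&\le2.5\sqrt{NT}+L\sum_{t=1}^Tr_t.
\end{align*}
Substituting the two bounds of Lemma~\ref{lem:cover} gives the theorem.
\end{IEEEproof}

\section{Role of the Hypotheses}
\label{sc:hyp}
We now justify our reading of the statement in~\cite{abacoc}. The examples use the space $\X_d$ of infinite binary strings, where distinct strings whose longest common prefix has length $u$ are at distance $2^{-u/d}$. This space has diameter $1$. For $0<\ve\le1$, its smallest cover by balls of radius $\ve$ has between $\ve^{-d}$ and $2\ve^{-d}$ members, so $C_S=2$ is valid for every stream. The probabilities $p_t$ are determined by the data, so the streams below can be fixed in advance.

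\subsection{The covering constant}
For any $\hC\ge C_S$, inequality~\eqref{eq:original} holds with $C=C_S$ as soon as
\[
T\ge(\hC/C_S)^{(d+1)(d+2)/2}.
\]
Indeed, by the first inequality in~\eqref{eq:pack}, the phase with guess $d$ opens at most $2^dC_ST^{d/(2+d)}$ balls. The other phases together open at most $2^d\hC\,T^{(d-1)/(1+d)}$, which for such $T$ is no larger. So Lemma~\ref{lem:cover} and Theorem~\ref{th:main} hold with $C_S$ in place of $\hC$.

Some restriction is necessary. Let $s\ge2$ be a power of two, and choose $s^4$ points of $\X_4$ with distinct prefixes of length $4\log_2s$. Their pairwise distances exceed $1/s$. Present one of them $s^3$ times with label $1$, and then each of the others once, with the label that BASE is less likely to predict. Take $\hC=T=s^3+s^4-1$, so that no restart occurs. After $s^3$ rounds the radius is at most $1/s$, and every later point opens its own ball. No ball ever holds two different labels, so~\eqref{eq:vote} gives $|p_t-\frac12|\ge1/(2\sqrt3)$ in these later rounds. The regret against $f\equiv\frac12$ is thus at least
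\[
\frac{s^4-1}{2\sqrt3}-\frac{s^3}2.
\]
This is linear in $T$, while the right-hand side of~\eqref{eq:original} with $C=2$, $d=4$ and $L=1$ is $O(T^{5/6})$.

\subsection{Fractional dimensions}
The proof in~\cite{abacoc}, like ours, uses the fact that the integer guess never exceeds $d$. This needs $d$ to be an integer, and in fact~\eqref{eq:original} fails for every other $d>0$.

Let $D=\lceil d\rceil>d$ and run BASE on $\X_d$ with $\hC=C_S=2$. By~\eqref{eq:pack} the guess never exceeds $D$. While $k<d$, present points with label $0$, choosing them outside the active balls whenever possible. Such a phase must end. Otherwise the limit $2(2/\ve)^k$ on its number of balls would eventually stay below $\ve^{-d}$, and from then on every round would open a ball, although that limit is $o(j)$. So, after a number of rounds independent of $T$, a phase with guess $D$ begins at some point $\bx$ with label $0$.

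Choose $\bx'$ with
\[
2^{-1/d}\,T^{-\frac1{2+D}}\le\rho(\bx,\bx')\le T^{-\frac1{2+D}},
\]
and alternate $(\bx',1)$ and $(\bx,0)$ until round $T$. All these examples are assigned to one ball, and each costs BASE at least $\frac12$. With $L=1/\rho(\bx,\bx')$, they cost nothing to the classifier $\min\{1,L\rho(\bx,\cdot)\}\in\F_L$. Hence $R_L(T)\ge T/2-O(1)$, while the right-hand side of~\eqref{eq:original} is
\[
O\Bigl(T^{1+\frac1{2+D}-\frac1{2+d}}\Bigr)=o(T).
\]

\section{Conclusion and Future Works}
\label{sc:concl}
The regret bound for BASE follows from pairing opposite labels and counting balls. The pairing uses only the voting rule: it applies to any division of the stream into groups in which each example but the first is predicted by its own group. It may therefore help in analyzing variants whose radii shrink with the number of local mistakes, as in the AUTO algorithm of~\cite{abacoc}. For a binary version that keeps the randomized vote~\eqref{eq:vote}, only a substitute for Lemma~\ref{lem:cover} would be needed.

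\begin{thebibliography}{10}
\bibitem{abacoc}
R.~De~Rosa, F.~Orabona, and N.~Cesa-Bianchi, ``The ABACOC algorithm: a novel approach for nonparametric classification of data streams,'' in \emph{Proc. ICDM}, 2015. Long version: arXiv:1508.04912.

\bibitem{fmg}
M.~Feder, N.~Merhav, and M.~Gutman, ``Universal prediction of individual sequences,'' \emph{IEEE Trans. Inform. Theory}, vol.~38, no.~4, pp.~1258--1270, 1992.

\bibitem{ko}
S.~Kpotufe and F.~Orabona, ``Regression-tree tuning in a streaming setting,'' in \emph{Proc. NIPS}, 2013, pp.~1788--1796.

\bibitem{hm}
E.~Hazan and N.~Megiddo, ``Online learning with prior knowledge,'' in \emph{Proc. COLT}, 2007.

\bibitem{kc}
I.~Kuzborskij and N.~Cesa-Bianchi, ``Locally-adaptive nonparametric online learning,'' in \emph{Proc. NeurIPS}, 2020. arXiv:2002.01882.

\bibitem{lf}
Y.~Lomnitz and M.~Feder, ``A universal probability assignment for prediction of individual sequences,'' arXiv:1301.6408, 2013.

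\bibitem{kv}
A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. System Sci.}, vol.~71, no.~3, pp.~291--307, 2005.

\bibitem{orabona}
F.~Orabona, ``A modern introduction to online learning,'' arXiv:1912.13213, 2019.

\bibitem{bm}
R.~S. Boyer and J~S. Moore, ``MJRTY: a fast majority vote algorithm,'' in \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer, 1991, pp.~105--117.

\bibitem{gkk}
L.-A. Gottlieb, A.~Kontorovich, and R.~Krauthgamer, ``Efficient classification for metric data,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, no.~9, pp.~5750--5759, 2014. arXiv:1306.2547.
\end{thebibliography}

\end{document}
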